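# Lower Bounds for Computing the Optimal Control of the Scalar-State Constrained Stochastic Linear-Quadratic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Gao, Lu and Li reduce scalar-state stochastic linear-quadratic (LQ) control with linear constraints to two scalar Riccati equations, which are solved off-line on a time grid. This paper studies how far that computation can be improved when the data are bounded and nondegenerate but the number of controls grows. A grid of $m$ steps loses $O(m^{-2})$ in cost. We construct time-invariant problems with $O(\log m)$ controls and constraints on which every gain schedule with $m$ monotone pieces loses $\Omega(m^{-2})$. Under the strong exponential time hypothesis, the value cannot be approximated within $\varepsilon$ in time $\varepsilon^{-\alpha}$ times a polynomial if $\alpha<1/3$. Computing a prescribed number of bits of the value is #P-hard for constant coefficients, even in no-shorting mean-variance selection with a running penalty on one asset. With nonnegative controls and a cost matrix affine in time, it is hard for every level of the counting hierarchy. The last two bounds have matching upper bounds.

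## 1 Introduction

This paper concerns the cost of solving the constrained stochastic LQ problem with a scalar state. For constraints $Hu\le d|x|$, Wu, Gao, Lu and Li [19] show that the optimal policy is linear on each half-line. Its gains come from two scalar Riccati equations, each containing a convex quadratic program (QP). They propose to discretize time and solve one QP per step. Related equations appear for no-shorting and cone constraints [12, 6], and in recent learning methods [20]. Since the state is scalar and each QP is solvable in polynomial time, one might expect a higher-order scheme, or even an algorithm polynomial in the number of digits. We prove lower bounds against both.

Several kinds of hardness results are nearby. LQ and Riccati problems are BQP-hard when a very large state space is described succinctly [16, 18]. Parametric linear and quadratic programs can have exponentially many breakpoints [13, 5], and Disser and Skutella [2] prove NP-hardness for questions about parametric flows. Li, Liu and You [11] represent ReLU networks as minimizers of parametric QPs. Integration of polynomial-time functions is #P-hard [4], and Feischl, Gräßle and Zehetgruber [3] give conditional lower bounds for quadrature of ReLU networks.

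Closest to our Section 4, Kawamura [8] and Kawamura, Ota, Rösnick and Ziegler [9] construct scalar differential equations that are hard for PSPACE and for the counting hierarchy, respectively. Their right-hand sides are specially built polynomial-time functions. Ours must be concave in the unknown, and must equal the optimal value of an explicitly given QP. We know of no earlier lower bound of these kinds for the model of [19].

Our results hold for the bounded, nondegenerate instances of Assumption 1. First, the cost error $m^{-2}$ of the grid method is optimal among schedules with $m$ monotone pieces, already with logarithmically many controls (Theorem 1). This needs no complexity assumption. Second, for constant coefficients the best exponent of $1/\varepsilon$ in the running time lies between $1/3$ and $1/2$, under the strong exponential time hypothesis (Theorem 2). Third, high-precision computation with nonnegative controls and a cost affine in time is equivalent to evaluating logarithmically many nested majority quantifiers (Theorem 3). Finally, for constant coefficients it is equivalent to #P, and it is #P-hard in the portfolio model of [19] (Theorem 4).

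Section 2 formulates the problem. Sections 3 and 4 treat constant coefficients and time-varying cost. Section 5 gives the portfolio application, Section 6 gives examples, and Section 7 concludes.

*Notation.* A prime denotes transposition and a dot denotes $d/ds$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $(a)_+=\max(a,0)$. The letter $c$ denotes positive constants. These, and the constants in $O(\cdot)$, depend only on the number $\Lambda$ below and never on a dimension.

## 2 Problem Formulation

### 2.1 The Control Problem

We take horizon $1$ and initial state $x(0)=1$ in the model of [19]:
$$dx=(Ax+B'u)\,dt+(xC'+u'D)\,dW,\qquad Hu\le d|x|. \tag{1}$$
The value $v$ is the minimum, over square-integrable adapted controls, of
$$\mathrm E\Big[\int_0^1(u'Ru+2xS'u+qx^2)\,dt+q_Tx(1)^2\Big].$$
Put $Q=\begin{pmatrix}R&S\\S'&q\end{pmatrix}$ and $\mathcal K=\{K:HK\le d\}$. Fix any $\Lambda\ge10$.

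**Assumption 1.** $H$, $d$ and $q_T$ are rational constants, with $d\ge0$ and $\Lambda^{-1}\le q_T\le\Lambda$. The entries of $A,B,C,D,Q$ are polynomials in $t$ with rational coefficients. On $[0,1]$, these matrices and their first derivatives have norm at most $\Lambda$, and $Q\succeq0$, $DD'\succeq\Lambda^{-1}I$.

This implies the assumptions of [19] for a finite horizon. We use the remaining time $s=1-t$ and define
$$N(s,K)=2A+2B'K+|C+D'K|^2,\qquad L(s,K)=q+2S'K+K'RK,$$
and $f(s,g,K)=gN(s,K)+L(s,K)$. The first Riccati equation of [19] is
$$\dot g=\phi(s,g):=\min_{K\in\mathcal K}f(s,g,K),\qquad g(0)=q_T. \tag{2}$$
Let $K^*(s,g)$ be the minimizer. Theorem 2 of [19] states that $v=g(1)$ and that $u=K^*(s,g(s))x$ is optimal. The state then stays positive, so the second equation is not needed.

A *schedule* is a bounded measurable map $K:[0,1]\to\mathcal K$, applied as $u=K(s)x$. Its cost is $g_K(1)$, where $\dot g_K=f(s,g_K,K(s))$ and $g_K(0)=q_T$. Subtracting (2) gives
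$$g_K(s)-g(s)=\int_0^s e^{\int_\sigma^sN}\,\big[f(\sigma,g(\sigma),K(\sigma))-\phi(\sigma,g(\sigma))\big]\,d\sigma, \tag{3}$$
with $N$ evaluated along the schedule.

**Lemma 1.** *Under Assumption 1, $N$ is bounded below, and $g$ stays in a compact interval $\mathcal J\subset(0,\infty)$. On $[0,1]\times\mathcal J$, $K^*$ is bounded, $\phi$ is bounded and Lipschitz, and*
$$f(s,\gamma,K)-\phi(s,\gamma)\ge c\,|K-K^*(s,\gamma)|^2\qquad(K\in\mathcal K), \tag{4}$$
$$f(s,\gamma,K^*(\tilde s,\tilde\gamma))-\phi(s,\gamma)=O(\Delta^2),\qquad \Delta=|s-\tilde s|+|\gamma-\tilde\gamma|. \tag{5}$$
*The interval and all bounds depend only on $\Lambda$.*

*Proof.* The bound $DD'\succeq\Lambda^{-1}I$ bounds $N$ below. Since $L\ge0$ and $0\in\mathcal K$, we have $-O(g)\le\phi\le O(1+g)$, which gives $\mathcal J$. On $\mathcal J$, $f$ is uniformly strongly convex in $K$ and has bounded gradient at $0$. This gives (4) and bounds $K^*$.

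Let $f,\tilde f$ be the objectives at the two points, with minimizers $K,\tilde K$. Their difference is a quadratic with coefficients of norm $O(\Delta)$. Hence $\phi$ is Lipschitz, and
$$c|\tilde K-K|^2\le f(\tilde K)-f(K)\le(f-\tilde f)(\tilde K)-(f-\tilde f)(K)\le O(\Delta)\,|\tilde K-K|.$$
This proves (5). ∎

### 2.2 The Computational Problem

The problem VALUE takes an instance satisfying Assumption 1, with all coefficients listed in binary, and an integer $p$ in unary. It asks for $v$ within $2^{-p}$.

Rational convex QPs can be solved exactly in polynomial time [10]. Also, a rational matrix $M\succeq0$ can be written in polynomial time as $DD'$, with $D$ rational and rectangular. To do so, diagonalize $M$ by congruence. Then write each pivot $a/b=ab/b^2$ as a sum of squares, using the binary expansion of $ab$. We may therefore specify $DD'$ in place of $D$.

The strong exponential time hypothesis (SETH) [7] says that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables is not solvable in time $O(2^{(1-\delta)n})$.

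For a Boolean circuit $\varphi_0(a_1,\dots,a_h)$ with $a_i\in\{0,1\}^k$, define Boolean functions by
$$\varphi_i(a_{i+1},\dots,a_h)=1\iff\sum_{a_i}\varphi_{i-1}(a_i,\dots,a_h)>2^{k-1}. \tag{6}$$
For fixed $h$, evaluating $\varphi_h$ is complete for level $h$ of the counting hierarchy $\mathsf{PP},\mathsf{PP}^{\mathsf{PP}},\dots$ [17]. (The general thresholds used there become majorities by padding.) Following [9, Lemma 9], let $\mathsf{MAJ}_{\log}$ be the same problem with $h$ variable and the input padded to length at least $2^h$.

## 3 Lower Bounds for Constant Coefficients

### 3.1 A Folding Property

Write $y_0$ for the first component of $K$. Our time-invariant instances have
$$q_T=1,\qquad C=0,\qquad L=y_0^2,\qquad N=(1-y_0)^2+Z(K), \tag{7}$$
where $Z$ is quadratic. With $\theta=g/(1+g)$, completing the square gives
$$\phi=g\,(1-\theta-\Psi(\theta)),\qquad \Psi(\theta)=-\min_{K\in\mathcal K}\Big\{\frac{(y_0-\theta)^2}{\theta}+Z(K)\Big\}. \tag{8}$$
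Differentiating $\theta$ and $g+\log g$ then gives
$$\dot\theta=\theta(1-\theta)(1-\theta-\Psi),\qquad 2-v-\log v=\int_0^1(1+g)\Psi(\theta)\,ds. \tag{9}$$
If $\Psi\equiv0$, then $v=g_*$, the root of $g+\log g=2$, which lies in $(3/2,2)$. In that case $\theta$ increases from $1/2$ to more than $9/16$.

For $n\ge6$, consider the polytope in $(y_0,\dots,y_n)$ defined by
$$\pi_j:=y_{j-1}-y_j\ge0,\quad \bar\pi_j:=2^{1-j}-y_{j-1}-y_j\ge0\quad(1\le j\le n),\qquad y_n\ge0. \tag{10}$$
Put $w_j=1+\sum_{i=j}^{n-1}(3/4)^{2i}$, so that $1\le w_j<16/7$, and set
$$F(y)=\sum_{j=1}^nw_j\pi_j\bar\pi_j.$$
Repeated folding is familiar from [1, 21]. The use of a quadratic with just one concave direction recalls [14]. Here the weights let the last fold keep a curvature independent of $n$.

**Lemma 2.** *On (10), $F\ge0$, with equality exactly when $y_j=\operatorname{dist}(y_0,2^{1-j}\mathbb Z)$ for all $j\ge1$. Take as controls $K_j=(3/4)^jy_j$ for $j<n$ and $K_n=y_n$. Then (7), with $Z=F/4$ and constraints (10), satisfies Assumption 1.*

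*Proof.* Each product is nonnegative, and vanishes exactly when $y_j=\min(y_{j-1},2^{1-j}-y_{j-1})$. This gives the first claim. Since
$$\pi_j\bar\pi_j=2^{1-j}(y_{j-1}-y_j)-y_{j-1}^2+y_j^2,$$
the quadratic part of $F$ is $-w_1K_0^2+\sum_{j\ge1}K_j^2$. Thus $DD'=\operatorname{diag}(1-w_1/4,1/4,\dots,1/4)$. The linear coefficient of $K_j$ in $F$ is at most $5(2/3)^j$ in absolute value, so $|B|<2$. Finally $A=1/2$, $\|Q\|=1$, and the origin is feasible. ∎

### 3.2 Optimality of the Grid Method

**Theorem 1.** *(i) Under Assumption 1, Euler's method for (2) with $m$ steps yields a piecewise constant schedule of cost $v+O(m^{-2})$.*

*(ii) For each $m$ there is a constant-coefficient instance satisfying Assumption 1, with $\lceil\log_2m\rceil+7$ controls and $2\lceil\log_2m\rceil+13$ constraints, that has the following property. Every schedule whose components are monotone on each interval of some partition of $[0,1]$ into $m$ intervals costs at least $v+cm^{-2}$.*

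*Proof.* (i) The Euler iterates $\gamma_j$, clipped to $\mathcal J$, satisfy $|\gamma_j-g(j/m)|=O(1/m)$. Use $K^*(j/m,\gamma_j)$ on the $j$th step, and apply (3) and (5).

(ii) Take the instance of Lemma 2 with $n=\lceil\log_2m\rceil+6$. By (8), $\Psi\equiv0$, and the last component of the optimal gain is
$$K_n^*=\operatorname{dist}(\theta,2^{1-n}\mathbb Z).$$
Over $\theta\in[1/2,9/16]$ this function has $2^{n-5}$ tents, each of height $2^{-n}$ and base $2^{1-n}$. On at least half of them, the last component of the given schedule is a monotone function of $\theta$.

Monotone functions form a closed subset of $L^2$ that does not contain a tent. By scaling, each of these tents contributes at least $c8^{-n}$ to $\int|K_n-K_n^*|^2d\theta$. Since $0<\dot\theta\le1$, (3) and (4) bound the excess cost below by $c4^{-n}$. ∎

In particular, a piecewise polynomial schedule with $m$ pieces of degree $k\ge1$ loses $\Omega((mk)^{-2})$ in the worst case. Neither higher degree nor an adaptive grid improves the order uniformly in the number of controls.

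### 3.3 Approximating the Value

For constant coefficients, the cost of the schedule in Theorem 1(i) can be evaluated explicitly, step by step. Rounding to $O(\log m)$ bits, we obtain $v$ within $\varepsilon$ in time $\varepsilon^{-1/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$. The next bound applies to all algorithms, whether or not they build a schedule.

**Theorem 2.** *Assume SETH and let $\alpha<1/3$. No algorithm approximates $v$ within $\varepsilon$, for all constant-coefficient instances satisfying Assumption 1, in time $\varepsilon^{-\alpha}$ times a polynomial in the input length.*

*Proof.* Take a CNF formula with $n-5$ variables, numbered $5,\dots,n-1$, and no repeated literal in a clause. Associate the slack $\pi_j$ with variable $j$, and $\bar\pi_j$ with its negation. Add a control $\zeta\ge0$ to (10). For each clause, require $\zeta$ to be at most the sum of the slacks of its literals. Use (7) with
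$$Z=\tfrac14\,(F-y_n\zeta+\zeta^2).$$
Now $DD'\succeq I/8$, so Assumption 1 still holds. Taking $\zeta=0$ shows that $\Psi\ge0$. For $j<n$, (10) gives $\pi_j+\bar\pi_j=2(2^{-j}-y_j)\ge2y_{j+1}\ge2y_n$. Hence
$$\max(\pi_j,\bar\pi_j)\ge y_n. \tag{11}$$

Suppose the formula is unsatisfiable. At any feasible point, declare variable $j$ true when $\pi_j\ge\bar\pi_j$. Some clause is false, so $\zeta\le\sum_{j=5}^{n-1}\min(\pi_j,\bar\pi_j)$. By (11), $F\ge y_n\zeta$. Thus $\Psi\equiv0$ and $v=g_*$.

Suppose the formula is satisfiable. Follow the curve $F=0$ with $y_0=\theta\in[1/2,9/16]$. Then $y_4$ traverses $[0,1/16]$ once. So the $2^{n-5}$ tents of $y_n$ realize every choice of a vanishing slack for $j=5,\dots,n-1$. Choose the tent on which the slacks of the false literals of a satisfying assignment vanish. There $\zeta=y_n/2$ is feasible by (11), and so $\Psi\ge y_n^2/16$.

If $\theta(1)<9/16$, then $v<9/7$. Otherwise, (9) and $\dot\theta\le1$ give
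$$2-v-\log v\ge\int_0^1\Psi\,\dot\theta\,ds\ge\int_{1/2}^{9/16}\Psi\,d\theta\ge c8^{-n}.$$
In both cases $v\le g_*-c8^{-n}$. The supposed algorithm would therefore decide satisfiability in time $2^{3\alpha n}$ times a polynomial, contrary to SETH. ∎

## 4 Lower Bound for Time-Varying Cost

We now restrict the constraint to $u\ge0$. We first make the QP in (2) evaluate a network. We then use the network to read and write digits of the Riccati solution.

### 4.1 Networks as Quadratic Programs

Let $\xi=(1,\xi_1,\xi_2)'$ and $z=(z_1^+,z_1^-,\dots,z_m^+,z_m^-)$. A *network* with $m$ gates is a list of linear forms $\ell_i(z,\xi)$ with rational coefficients in $[-2,2]$, where $\ell_i$ uses only $\xi$ and the $z_j^\pm$ with $j<i$. Its *trace* is defined recursively by
$$\ell_i^*=\ell_i(z^*,\xi),\qquad z_i^{*\pm}=(\pm\ell_i^*)_+.$$
When a gate is described as using the value, absolute value or positive part of gate $j$, its form uses $z_j^+-z_j^-$, $z_j^++z_j^-$ or $z_j^+$, respectively.

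Put $\rho=1/100$ and $\kappa=1/625$. Given rational *rewards* $\mu_i\in[0,\rho^{2i}]$, define
$$\mathcal E(z,\xi)=\sum_i\rho^{2i}\big[(z_i^+-z_i^--\ell_i)^2+2z_i^+z_i^-\big],\qquad \Phi(\xi)=\max_{z\ge0}\Big\{2\sum_i\mu_iz_i^+-\mathcal E(z,\xi)\Big\}.$$
The energy $\mathcal E$ is nonnegative for $z\ge0$ and vanishes at the trace.

**Lemma 3.** *One can compute in polynomial time rational matrices $M=M'$ and $P=(P_0,P_1,P_2)$, with $\|M-I\|\le1/10$ and $\|P\|\le1/10$, such that for all $\xi_1,\xi_2$,*
$$\min_{K\ge0}\{K'MK-2K'P\xi\}=-\kappa|\xi|^2-\Phi(\xi). \tag{12}$$

*Proof.* Put $K_i^\pm=\rho^iz_i^\pm$ and $(JK)_i=K_i^+-K_i^-$. Write the vector $(\rho^i\ell_i)_i$ as $UK+V\xi$. Then
$$\mathcal E=K'MK-2K'(J-U)'V\xi+|V\xi|^2,\qquad M=I-J'U-U'J+U'U.$$
The absolute row and column sums of $U$ are at most $4\rho/(1-\rho)$ and $2\rho/(1-\rho)$. Hence $\|U\|\le3\rho$ and $\|M-I\|\le6\sqrt2\rho+9\rho^2<1/10$. Also $\|V\|^2\le12\rho^2/(1-\rho^2)<\kappa$.

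Append rational rows to $V$ so that $V'V=\kappa I$, using Section 2.2. For each new row append a pair of variables, and extend $U$ by zeros. Each pair adds to $\mathcal E$ a separate term whose minimum is zero.

Finally, obtain $P$ from $(J-U)'V$ by adding $\mu_i\rho^{-i}$ to the first column, in the row of $K_i^+$. This gives (12), and $\|P\|\le(\sqrt2+3\rho)\sqrt\kappa+2\rho<1/10$. ∎

**Lemma 4.** *Suppose the only reward is $\mu=\eta\rho^{2m}$, on the last gate, with $0<\eta\le1$.*

*(a) We have $2\mu(\ell_m^*)_+\le\Phi\le2\mu((\ell_m^*)_++\eta)$. If $\ell_m^*\le-\eta$, then $\Phi=0$.*

*(b) Let $i<m$ and $|\ell_i^*|>6\eta$. At the maximizer, the variable of gate $i$ that is positive in the trace is positive, and the other is zero.*

*Proof.* Let $X$ have components $\rho^i(z_i^\pm-z_i^{*\pm})$. With $M$ taken before the padding, expansion at the trace gives
$$\mathcal E=2\sum_i\rho^{2i}(z_i^+z_i^{*-}+z_i^-z_i^{*+})+X'MX. \tag{13}$$
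So the objective is at most $2\mu(\ell_m^*)_++2\eta\rho^m|X|-|X|^2/2$, with equality at $X=0$. This gives both bounds in (a), and $|X|\le4\eta\rho^m$ at the maximizer. If $\ell_m^*\le-\eta$, then (13) gives $\mathcal E\ge2\mu z_m^+$, so $\Phi=0$.

For (b), the first variable is at least $|\ell_i^*|-4\eta>0$. The derivative of $\mathcal E$ in the other scaled variable is at least $2\rho^i|\ell_i^*|-2\|M\||X|>0$. That variable must therefore vanish. ∎

### 4.2 Pulses of Equal Area

Divide $[0,1]$ into $2^r$ *slots*. In slot $j$, where $0\le j<2^r$, put $\tau=2^rs-j$. The *core* of the slot is $1/4\le\tau\le3/4$. A *clock* with input $s$ consists of the gates
$$\chi_1=2s-1,\qquad \chi_{i+1}=2|\chi_i|-1\quad(1\le i\le r).$$
In the trace, $|\chi_i|$ is $2^i$ times the distance from $s$ to the odd multiples of $2^{-i}$. Thus $|\chi_{r+1}|=|2\tau-1|$. On a core, $|\chi_i|\ge2^{-r-1}$ for $i\le r$, and the signs of these $r$ gates form a Gray code of $j$.

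We use three standard network constructions.

**(N1) Sign tests.** The function $(2^pa)_+-(2^pa-1)_+$ takes $O(p)$ gates. It lies in $[0,1]$, and equals the indicator of $a>0$ when $|a|\ge2^{-p}$.

**(N2) Circuits.** A Boolean circuit of size $w$ in the bits of $j$ can be evaluated on all cores with $O(r+w)$ gates. Put $\lambda=2^{-r-1}$. Then $(\chi_i)_+-(\chi_i-\lambda)_+$ gives the Gray code with values in $\{0,\lambda\}$. At this scale, NOT is $\lambda-a$ and AND is $(a+b-\lambda)_+$. Convert to binary, evaluate the circuit, and double the result $r+1$ times.

**(N3) Polynomials** [21]. For $a\in[0,1]$, the function $a-\sum_{i\le p}4^{-i}(1-|\chi_i(a)|)$ is the linear interpolant of $a^2$ on the grid $2^{-p}\mathbb Z$. It lies in $[0,1]$ and has error at most $4^{-p}$. By polarization, a fixed rational polynomial on $[0,1]^2$ can be approximated within $2^{-p}$ with $O(p)$ gates.

A *block* has three parts:

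- a clock with input $s=\xi_1$;
- a *logic part*, which uses only $\xi$ and its own gates, and ends in a gate $\iota$;
- a final gate $\tfrac14-|\chi_{r+1}|-(\iota)_+$.

The logic part may contain its own copies of the clock. A block may be preceded by gates that it does not use. If its final gate has index $m$, it gets the reward $\mu=\eta\rho^{2m}$, with $\eta=2^{-r-4}$.

The reward moves the optimizer away from the trace. The next lemma shows that the effect on the value is identical in every slot. We need this exactness because small differences between pulses would overwrite later digits.

**Lemma 5.** *For a block there is a function $\beta$ on $[1/4,3/4]$, independent of the slot and of $\xi_2$, with the following properties.*

*(a) $\Phi=0$ outside the cores, and wherever $\iota^*\ge1$.*

*(b) $\Phi=\beta(\tau)$ at every point of a core where $\iota^*=0$.*

*(c) The integral $\int\beta\,d\tau$ is rational, is computable in polynomial time, and lies in $[\mu/16,\mu/8]$.*

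*Proof.* In case (a), $\ell_m^*\le-1/4$, so Lemma 4(a) applies.

For (b), maximizing over $z_m^\pm$ contributes $\rho^{2m}[(\ell_m+\eta)_+^2-(\ell_m)_+^2]$, which is nondecreasing in $\ell_m$. The trace of the logic part makes both its energy and $z_\iota^+$ vanish. It is therefore optimal whatever the clock variables are. The preceding gates are also optimal at their trace.

Lemma 4(b) applies to the first $r$ clock gates. In each, set the vanishing variable to zero and drop the inactive constraint on the other. By concavity, the maximum does not change. The residuals $e_i=z_i^+-z_i^--\ell_i$ of these gates are now free coordinates.

Let $\omega_i$ be the weight of clock gate $i$ in $\mathcal E$. These gates have energy $\sum_{i\le r}\omega_ie_i^2$, and the form of clock gate $r+1$ equals
$$\pm(2\tau-1)+e,\qquad e=\sum_{i\le r}\pm2^{r+1-i}e_i.$$
Only the signs depend on the slot. For given $e$, the least energy is $\bar\omega e^2$, where $1/\bar\omega=\sum_{i\le r}4^{r+1-i}/\omega_i$. The sign before $2\tau-1$ can be removed by exchanging the two variables of gate $r+1$ and negating $e$. Thus, in every slot, $\Phi$ is the maximum of
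$$2\mu b^+-\bar\omega e^2-\omega_{r+1}\big[(a^+-a^--2\tau+1-e)^2+2a^+a^-\big]-\rho^{2m}\big[(b^+-b^--\tfrac14+a^++a^-)^2+2b^+b^-\big]$$
over $e\in\mathbb R$ and $a^\pm,b^\pm\ge0$. Call this maximum $\beta(\tau)$.

This program is strictly concave and has sixteen possible active sets. Enumerating them expresses $\beta$ as a piecewise quadratic with rational coefficients and breakpoints. Its integral can therefore be computed exactly. The bounds follow from Lemma 4(a) and $\int(\tfrac14-|2\tau-1|)_+\,d\tau=1/32$. ∎

### 4.3 Complexity of the Riccati Equation

**Theorem 3.** *(i) The evaluation of $\varphi_h$ in (6) reduces, in time $2^{O(h)}$ times a polynomial, to one instance of VALUE. In this instance the constraint is $u\ge0$, the system matrices are constant, $\|DD'-I\|\le1/10$, and $Q(t)$ is affine with $\frac12I\preceq Q(t)\preceq3I$. Such instances are therefore hard for $\mathsf{MAJ}_{\log}$ and for every level of the counting hierarchy.*

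*(ii) VALUE is solvable in polynomial time with an oracle for $\mathsf{MAJ}_{\log}$.*

*Proof of (i).* As in [8, 9], we store counters at separated scales in one real number.

*Step 1: the instance.* Consider a network of $h$ consecutive blocks, ending at gates $m_1<\dots<m_h$. They share no variables, so $\Phi$ is the sum of their functions from Lemma 5. Take $M,P$ from Lemma 3 and set
$$A=\kappa/2,\quad B=-P_2,\quad C=0,\quad DD'=M,\quad q_T=1,$$
$$R=(2-s)M,\qquad S=-P\,(1,s,2-s)',\qquad q=1+\kappa(2-s).$$
The diagonal blocks of $Q$ have spectrum in $[0.9,2.2]$, and $|S|\le\sqrt5/10$. Hence the stated bounds and Assumption 1 hold.

With $\Gamma=g+2-s$, we have
$$f=1+\kappa\Gamma+\Gamma K'MK-2K'P(1,s,\Gamma)'.$$
Rescaling $K$ by $\Gamma$ and using (12) gives $\Gamma\dot\Gamma=-\kappa(1+s^2)-\Phi$. So (2) becomes
$$\dot Y=2\Phi(1,s,\Gamma),\qquad Y(0)=0,\qquad\text{where } Y=9-2\kappa(s+s^3/3)-\Gamma^2. \tag{14}$$

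Say that block $i$ *fires* in a slot if its gate $\iota$ is zero throughout the core. By Lemma 5, each firing adds the same rational amount $\delta_i$ to $Y$, with
$$\tfrac18\,2^{-r}\eta\rho^{2m_i}\le\delta_i\le\tfrac14\,2^{-r}\eta\rho^{2m_i}.$$
Each block has at least $r+2$ gates, so
$$2^r\delta_1<1,\qquad 2^r\delta_i\le\delta_{i-1}/4. \tag{15}$$

*Step 2: the intended firings.* We define *passes*. A pass of level $i$ carries labels $(a_{i+1},\dots,a_h)$. A pass of level $0$ is one slot, called its center. A pass of level $i\ge1$ consists of:

- a first half, with one pass of level $i-1$ for each $a_i\in\{0,1\}^k$;
- one slot, called its center;
- a second half, again with one pass of level $i-1$ for each $a_i$.

Run the first half of one pass of level $h$. This fits in $2^r$ slots for $r=(k+2)h$. The remaining slots are idle.

Block $i$ is to fire only at centers of passes of level $i-1$. In the first half of the enclosing pass it fires when $\varphi_{i-1}(a_i,\dots,a_h)=1$. In the second half it fires when this value is $0$. A complete pass of level $i$ therefore contains exactly $2^k$ firings of block $i$.

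Let $Y$ be the function obtained by integrating these intended pulses, and define $\Gamma>0$ from it by (14). Then $0\le Y<1$ and $2<\Gamma\le3$.

Consider the center of a pass of level $i-1$, where $i\ge2$. Let $\nu_l$ be the number of completed passes of level $l$, and put
$$\Theta=\sum_{l=1}^{i-1}2^k\nu_l\delta_l+(2^{k-1}+\tfrac12)\delta_{i-1}.$$
No pass of level below $i-1$ is in progress. Blocks $i,\dots,h$ fire at most $2^r$ times in total. By (15), throughout this slot,
$$Y-\Theta=\Big(\sum_{a_{i-1}}\varphi_{i-2}-2^{k-1}-\tfrac12+\vartheta\Big)\delta_{i-1},\qquad0\le\vartheta\le\tfrac14. \tag{16}$$
Hence $|Y-\Theta|\ge\delta_{i-1}/4$, and $Y>\Theta$ exactly when $\varphi_{i-1}=1$.

*Step 3: the logic parts.* Successive division of the slot number determines, in polynomial time, the labels, the numbers $\nu_l$, and two bits. The bit $b_0$ is $0$ exactly at centers of passes of level $i-1$. The bit $b_1$ indicates the second half of the enclosing pass. Block $i$ computes all these bits on the cores by (N2).

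Block $1$ also computes $b_2=\varphi_0(a_1,\dots,a_h)$ by (N2). For $i\ge2$, the numbers $\delta_1,\dots,\delta_{i-1}$ are already fixed by the earlier blocks. Then $\Theta$ is an affine function of the bits of the $2^k\nu_l$, with coefficients at most $1$ by (15). By (N3), the block approximates $Y$ within $\delta_{i-1}/8$ from $(s,\Gamma/3)$. By (N1) and (16), it obtains $b_2\in[0,1]$ that equals $\varphi_{i-1}$ on the cores of the relevant centers.

In both cases set $\iota=b_0+1-|b_2-b_1|$. Along the intended trajectory, $\iota^*=0$ on cores where the block is to fire, and $\iota^*\ge1$ on all other cores. By Lemma 5, this trajectory solves (14). By uniqueness for (2), it is the actual trajectory.

*Step 4: size and output.* Block $i$ has $O(\log(1/\delta_{i-1}))$ gates, plus a number polynomial in the size of the input circuit. Thus $m_i\le O(m_{i-1})+\mathrm{poly}$, and $m_h\le2^{O(h)}\mathrm{poly}$. By Lemma 5(c), all coefficients are computable in time polynomial in $m_h$. At $s=1$,
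$$9-\tfrac83\kappa-(v+1)^2=\sum_{l=1}^{h-1}2^k\nu_l\delta_l+\delta_h\sum_{a_h}\varphi_{h-1}(a_h),$$
where the $\nu_l$ are known. An approximation of $v$ within $\delta_h/20$ determines the last sum, and hence $\varphi_h$. It requires $O(m_h)$ bits. ∎

*Proof of (ii).* We use the classical quadratic convergence of policy iteration [15]. Take a grid $s_j$ of mesh $\Delta=2^{-p-O(1)}$. Suppose a table $\gamma_j\in\mathcal J$ approximates $g(s_j)$ within $e$. Use $K^*(s_j,\gamma_j)$ on cell $j$. By (3) and (5), this schedule has $|g_K-g|=O((e+\Delta)^2)$. Moreover,
$$g_K(s)=\exp(a(s))\Big(q_T+\int_0^s\exp(-a)\,L\Big),\qquad a(s)=\int_0^sN.$$
Replace the integrals by Riemann sums, round to accuracy $\Delta$, and clip to $\mathcal J$. This gives a new table with error $O(e^2+\Delta)$. Euler's method with a constant number of steps supplies a sufficiently small initial error. After $O(\log p)$ iterations the error is $O(\Delta)$.

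Each iteration uses two rounds of exponentially long sums, whose terms are computable in polynomial time from earlier tables. Such a computation is a disjunction, over the possible strings of table answers, of conjunctions of table bits and their negations. Scale and shift the terms to nonnegative integers and write them in unary. Each bit of their sum is then a disjunction, over its possible values, of conjunctions of two threshold tests.

Each output bit is therefore given by a threshold circuit of depth $O(\log p)$. Its gates have names of polynomial length, and its wiring is computable in polynomial time. Layer the circuit, move negations to the inputs, and pad every gate with constants to a majority gate of common fan-in $2^k$. Unfolding it into a tree gives an instance of (6) with $h=O(\log p)$. ∎

## 5 Application in Dynamic Mean-Variance Portfolio Selection

Consider the model of [19, Section 5] with constant interest rate $r_0$, excess returns $b$ and rational covariance matrix $\Sigma=\sigma\sigma'$. We take horizon $1$, initial wealth $1$ and target $2$:
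$$(MV):\quad\min_{u\ge0}\ \operatorname{Var}[x(1)]+\mathrm E\int_0^1u'Ru\,dt\quad\text{subject to }\ \mathrm E[x(1)]=2.$$
Let $v$ be the value of (1) with $u\ge0$, $A=r_0$, $B=-b$, $C=0$, $DD'=\Sigma$, $S=0$, $q=0$ and $q_T=1$. Suppose $e^{r_0}<2$, the interest and appreciation rates are positive, and some $b_i>0$. Theorem 4 of [19] and its proof give
$$v(MV)=\max_\lambda\big\{v(1-\lambda e^{-r_0})^2-(\lambda-2)^2\big\}=\frac{v\,(2-e^{r_0})^2}{e^{2r_0}-v}. \tag{17}$$
For $R=0$, equation (2) is linear and one QP determines $v$, as in [12]. A penalty on a single asset removes this simplicity.

**Theorem 4.** *(i) Computing $v(MV)$ within $2^{-p}$, with $p$ in unary, is #P-hard. This holds with $R=\operatorname{diag}(1,0,\dots,0)$, $\|\Sigma-I\|\le1/5$ and $|b|\le2$.*

*(ii) For constant coefficients, VALUE is equivalent to #SAT under polynomial-time Turing reductions.*

*Proof.* Let a formula $\varphi$ on $r$ variables have $\#\varphi$ satisfying assignments. We may assume $r$ is large. Put $\omega=4^{-r}$.

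On input $\xi=(1,y_0,0)'$, compute $(y_0-\frac12)/\omega$ by doubling. Feed this number, in place of $s$, to a clock, a logic part and a final gate as in Section 4.2. By (N2), arrange that $\iota^*=1-\varphi(j)$ on the core of slot $j$. Use the reward $\mu=\eta\rho^{2m}$, now with $\eta=\omega^2$.

The function $\psi(y_0)=(\ell_m^*)_+$ has one tent for each satisfying assignment. It vanishes outside the window $[\frac12,\frac12+\omega]$, since there $|\chi_{r+1}|\ge1$. Its Lipschitz constant is at most $2\cdot8^r$, and
$$\int\psi\,dy_0=8^{-r}\,\#\varphi/32.$$
With $M,P$ from Lemma 3, set
$$r_0=\frac{1+\kappa}2,\qquad b=\binom{1}{P_0},\qquad\Sigma=\begin{pmatrix}1+\kappa&-P_1'\\-P_1&M\end{pmatrix}.$$
The stated bounds, Assumption 1 and the conditions for (17) all hold. By (12), minimizing $N$ over all controls except $y_0$ gives $(1-y_0)^2-\Phi$. So (8) holds with
$$\Psi(\theta)=\max_{y_0\ge0}\Big\{\Phi(1,y_0,0)-\frac{(y_0-\theta)^2}\theta\Big\}.$$
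Lemma 4(a), the Lipschitz bound and $m\ge r$ give
$$0\le\Psi(\theta)-2\mu\psi(\theta)\le2\mu\eta+\mu^2(2\cdot8^r)^2\le3\mu\eta.$$
In particular $0\le\Psi\le\mu$. By comparison, $g\le g_*<2$. Then (9) gives $\theta\in[1/2,2/3]$ and $\dot\theta\ge c$, so $\theta$ crosses the window. Changing variables in (9),
$$2-v-\log v=\int_{1/2}^{\theta(1)}\frac{\Psi\,d\theta}{\theta(1-\theta)^2(1-\theta-\Psi)}.$$
The denominator is bounded below, and equals $1/16+O(\omega)$ on the window. Therefore
$$2-v-\log v=\mu\,8^{-r}\big(\#\varphi+O(2^{-r})\big).$$
Thus $O(m)$ bits of $v$ determine $\#\varphi$. Since $1\le v<2<e^{2r_0}$, (17) can be inverted with the loss of a constant number of bits. This proves (i) and the hardness in (ii).

For the converse, let $\varepsilon=2^{-p}$. Equation (2) is autonomous and Lipschitz, so $\phi(g(s))$ keeps its sign and stays within constant factors of $\nu=\phi(q_T)$. If $|\nu|\le c\varepsilon$, return $q_T$. Otherwise suppose $\nu>0$; the other sign is symmetric. For a small enough constant $c$, the value $v$ is the unique root in $\mathcal J$ of
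$$\int_{q_T}^{v}\frac{d\gamma}{\max(\phi(\gamma),c\nu)}=1.$$
The integrand lies between a positive constant and $O(1/\varepsilon)$, and has Lipschitz constant $O(\varepsilon^{-2})$. A Riemann sum of $\varepsilon^{-O(1)}$ rounded terms, each needing one QP, evaluates the integral within $c\varepsilon$. Such a sum is one #P query, and bisection finds $v$. ∎

By contrast, once a root of the stationary equation $\phi(g)=0$ of [19] is bracketed, bisection gives each further bit with one QP.

## 6 Illustrative Examples

**Example 1.** Take $n=20$ in Lemma 2. The problem has 21 controls, 41 constraints and constant coefficients. Its Riccati solution is smooth and satisfies $g+\log g=1+s$, so $v\approx1.5571$ and $\theta(1)\approx0.6089$. Yet the last optimal gain, $\operatorname{dist}(\theta,2^{-19}\mathbb Z)$, completes more than 57,000 oscillations.

**Example 2.** In Theorem 3 take $h=2$, $k=1$ and $\varphi_0=a_1\vee a_2$, so that $\varphi_1(a_2)=a_2$. The ten scheduled slots add to $Y$ the amounts
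$$0,\ \delta_1,\ 0,\ \delta_1,\ 0,\qquad\delta_1,\ \delta_1,\ \delta_2,\ 0,\ 0.$$
In the third slot, block 2 compares $Y=\delta_1$ with $\frac32\delta_1$ and does not fire. In the eighth it compares $Y\approx4\delta_1$ with $\frac72\delta_1$ and fires. Hence $Y(1)=4\delta_1+\delta_2$, and the coefficient of $\delta_2$ is $\sum_{a_2}\varphi_1(a_2)$.

## 7 Conclusion

State separation reduces the constrained LQ problem to scalar equations, but these equations can still be hard to solve when there are many controls. Under Assumption 1, the grid method of [19] has the best worst-case order among piecewise monotone schedules. High-precision computation of the value is equivalent to #P for constant coefficients, and to $\mathsf{MAJ}_{\log}$ once the cost may vary affinely in time. These are worst-case statements, and any fixed accuracy remains attainable in polynomial time. We have not closed the gap between the exponents $1/3$ and $1/2$ in Section 3.3.

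## References

1. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.
2. Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935.
3. M. Feischl, B. Gräßle and F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.
4. H. Friedman. The computational complexity of maximization and integration. *Adv. Math.*, 53:80–98, 1984.
5. B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3:168–195, 2012.
6. Y. Hu and X. Y. Zhou. Constrained stochastic LQ control with random coefficients, and application to portfolio selection. *SIAM J. Control Optim.*, 44:444–466, 2005.
7. R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. System Sci.*, 62:367–375, 2001.
8. A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Comput. Complexity*, 19:305–332, 2010.
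9. A. Kawamura, H. Ota, C. Rösnick and M. Ziegler. Computational complexity of smooth differential equations. *Log. Methods Comput. Sci.*, 10(1), 2014.
10. M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.
11. X. Li, K. Liu and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.
12. X. Li, X. Y. Zhou and A. E. B. Lim. Dynamic mean-variance portfolio selection with no-shorting constraints. *SIAM J. Control Optim.*, 40:1540–1555, 2002.
13. K. G. Murty. Computational complexity of parametric linear programming. *Math. Program.*, 19:213–219, 1980.
14. P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1:15–22, 1991.
15. M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*, 4:60–69, 1979.
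16. M. Serry and J. Liu. Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete. arXiv:2611.12757.
17. K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Inform.*, 23:325–356, 1986.
18. J. Wang, Y. Wang, B. Li, J.-P. Liu and Z. Ji. Near-optimal quantum algorithm and complexity analysis for Riccati problems. arXiv:2609.37207.
19. W. Wu, J. Gao, J. Lu and X. Li. Optimal control of constrained stochastic linear-quadratic model with applications. arXiv:1806.03624.
20. W. Wu, Q. Pan, X. Li and P. Wu. Reinforcement learning for constrained stochastic linear–quadratic control in continuous time. arXiv:2610.34995.
21. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
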